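\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsmath,amssymb,amsfonts,algorithm,algorithmic}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Dimension-Free Convergence of Greedy Block Gauss-Seidel Methods for Large Linear Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Zhang bounded the convergence factor of their greedy block Gauss-Seidel (GBGS) method in terms of the blocks selected during the run. Without knowledge of these blocks, the bound guarantees only the rate $\sigma_{\min}^2(A)/\|A\|_F^2$ of a single-coordinate method. We show that the Frobenius norm can be replaced by the spectral norm when the greedy threshold is at or slightly above the mean. For arbitrary singular values, and for all right singular vectors outside a set of exponentially small measure, any three consecutive iterations reduce the squared error by the factor $1-c\,\sigma_{\min}^2(A)/\|A\|_2^2$, whatever the right-hand side and the initial guess. For a matrix with $n$ columns the gain is of order up to $n$, and the estimate is optimal apart from the absolute constant $c$. A pseudoinverse-free variant has the same rate up to a factor $\log\log n$. We also prove an a priori bound, governed by the restricted isometry order, for every matrix of full column rank and every threshold parameter $\theta<1$. Examples show that the dimension-free rate extends neither to all matrices nor to a fixed $\theta>0$.
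\end{abstract}

\begin{keywords}
greedy block Gauss-Seidel method, pseudoinverse-free, dimension-free convergence, restricted isometry, large linear least squares problem
\end{keywords}

\begin{AMS}
65F10, 65F20, 60B20
\end{AMS}

\section{Introduction}\label{sec1}
The linear least squares problem is one of the basic tasks of scientific computing. When its matrix $A\in R^{m\times n}$ is too large to be factorized, iterations that change only some of the unknowns at a time are attractive. Their prototype is the Gauss-Seidel step
\[
x_{k+1}=x_k+\frac{A_{(j_k)}^T(b-Ax_k)}{\|A_{(j_k)}\|_2^2}\,e_{j_k},
\]
in which $A_{(j)}$ and $e_j$ are the $j$th columns of $A$ and of the identity matrix.

In 2010, Leventhal and Lewis \cite{LL} proved that a suitable random choice of $j_k$ reduces the expected squared error by the factor $1-\rho$ per step, where $\rho=\sigma_{\min}^2(A)/\|A\|_F^2$. In 2019, Bai and Wu \cite{BW} introduced the greedy randomized coordinate descent (GRCD) method, which samples only among the indices whose scaled squared gradient entries reach a threshold between the mean and the maximum.

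In 2020, Li and Zhang \cite{LZ} proposed to minimize over the whole set $\J_k$ of such indices at once. In their greedy block Gauss-Seidel (GBGS) method, a parameter $\theta\in[0,1]$ moves the threshold from the mean to the maximum. Their main theorem says that, for $k\ge1$, step $k$ multiplies the squared error in the $A^TA$-norm by at most
\begin{equation}\label{old}
1-\frac{\|A_{\J_k}\|_F^2}{\sigma_{\max}^2(A_{\J_k})}
\left(\theta\frac{\|A\|_F^2}{\|A\|_F^2-\|A_{\J_{k-1}}\|_F^2}+1-\theta\right)\rho ,
\end{equation}
where $A_{\J}$ consists of the columns indexed by $\J$. The benefit of the blocks is thus known only after the run. Nothing in \eqref{old} prevents them from being singletons. The iteration count that it predicts for accuracy $\epsilon$ is therefore of order $\rho^{-1}\log(1/\epsilon)\ge n\log(1/\epsilon)$, as for the GRCD method.

Later, Liu, Jiang, and Gu \cite{LJG} studied blocks defined by the maximal residual, and Chen and Huang \cite{CH} replaced the block solve by a line search. Tan et al.\ \cite{Tan} combined the line search with the mean threshold and with momentum, and Su et al.\ \cite{Su} sharpened the analysis of the threshold rule for the Kaczmarz method. To our knowledge, the published estimates for these methods gain more than a modest factor over the single-coordinate rate only through quantities observed along the trajectory. The same is true of bounds that measure how uneven the residual is \cite{HM,Col}. A priori block gains are known when the block size is prescribed \cite{NLS} or the blocks are drawn at random \cite{NT,DY,XY}. Those arguments do not apply to the threshold rule, which can select a single index forever (Example \ref{ex1}).

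In the present paper we analyze several steps together and leave the algorithm unchanged. Our main result, Theorem \ref{main}, concerns $\theta=0$ and small positive $\theta$. It replaces $\|A\|_F^2$ in the rate by a constant multiple of $\|A\|_2^2$, for all but an exponentially small fraction of the matrices with any given singular values. For Gaussian matrices with $m\ge2n$, which are the dense test matrices of \cite{LZ}, the guarantee drops from $O(n\log(1/\epsilon))$ to $O(\log(1/\epsilon))$ iterations. Theorem \ref{general} gives an a priori estimate for every matrix and every $\theta<1$. Theorem \ref{free} extends the main result, up to a factor $\log\log n$, to the pseudoinverse-free method of \cite{Tan} without momentum. Our absolute constants are far from optimized, so these are statements about orders of magnitude.

Section \ref{sec2} recalls the method and establishes the facts about random matrices that we need. Sections \ref{sec3} and \ref{sec4} treat the GBGS method and the pseudoinverse-free method. Section \ref{sec5} examines the sharpness of the results.

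\section{Notation and preliminaries}\label{sec2}
We write $z^{(j)}$ for the entries of a vector $z$, and $z_\J$ for the vector that agrees with $z$ on $\J$ and vanishes elsewhere. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\one$ is a vector of ones. The letters $c,C$ stand for positive absolute constants that may change between occurrences.

Throughout, $A$ has full column rank, $n\ge2$, and $x_\star=A^\dag b$ is the solution of $\min_x\|b-Ax\|^2$. We put
\[
H=A^TA,\qquad \kappa=\frac{\|A\|^2}{\sigma_{\min}^2(A)},\qquad p_j=\frac{\|A_{(j)}\|^2}{\|A\|_F^2},
\]
and, for a sequence of iterates,
\[
g_k=A^T(b-Ax_k),\quad d_k=x_{k+1}-x_k,\quad E_k=\|A(x_k-x_\star)\|^2,\quad \Delta_k=E_k-E_{k+1}.
\]
Thus $g_{k+1}=g_k-Hd_k$. Algorithm \ref{alg1} is the method of \cite{LZ} in this notation. If $g_k=0$, the iterates stay at $x_\star$.

\begin{algorithm}
\caption{The GBGS method \cite{LZ}}\label{alg1}
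\begin{algorithmic}
\STATE{Input: $A$, $b$, $\theta\in[0,1]$, $x_0$}
\FOR{$k=0,1,2,\ldots$}
\STATE{$\tau_k^2=\theta\max_j|g_k^{(j)}|^2/\|A_{(j)}\|^2+(1-\theta)\|g_k\|^2/\|A\|_F^2$}
\STATE{$\J_k=\{j:\ |g_k^{(j)}|\ge\tau_k\|A_{(j)}\|\}$}
\STATE{$x_{k+1}=x_k+I_{\J_k}A_{\J_k}^\dag(b-Ax_k)$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update minimizes the error over the coordinates in $\J_k$. Hence $(g_{k+1})_{\J_k}=0$, and
\begin{equation}\label{basic}
\Delta_k=d_k^THd_k\ge\frac{\|Hd_k\|^2}{\|A\|^2},\qquad \|g_k\|^2\ge\sigma_{\min}^2(A)E_k .
\end{equation}
Since $\J_k$ contains an index attaining the maximum in $\tau_k$, we also have
\begin{equation}\label{single}
\Delta_k\ge\max_j\frac{|g_k^{(j)}|^2}{\|A_{(j)}\|^2}\ge\frac{\|g_k\|^2}{\|A\|_F^2}\ge\rho E_k .
\end{equation}

Besides Hoeffding's inequality, we use three standard facts.
\begin{itemize}
\item[(F1)] The singular values of an $N\times k$ standard Gaussian matrix, $N\ge k$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver}.
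\item[(F2)] The unit sphere of $R^k$ has a $t$-net of at most $(1+2/t)^k$ points. For symmetric $M$, the norm $\|M\|$ is at most twice the maximum of $|v^TMv|$ over a $1/4$-net \cite[Lemmas 5.2 and 5.4]{Ver}.
\item[(F3)] Let $Q$ be Haar distributed on $O(n)$. If $F$ is $L$-Lipschitz in the Frobenius norm and has the same law on both components of $O(n)$, then $\Pr\{F(Q)\ge\mathbb EF(Q)+Lt\}\le e^{-(n-2)t^2/24}$ \cite[Theorem 5.17]{Mec}.
\end{itemize}

The next lemma describes how a sparse update changes the gradient when the right singular vectors are random. None of its constants depends on the singular values. The net arguments follow the usual pattern for random subspaces \cite{Kas} and restricted isometries \cite{BDDW}.

\begin{lemma}\label{mix}
There is an absolute constant $\eta\in(0,0.01]$ with the following property. Let $B\in R^{m\times n}$ have full column rank, let $Q$ be Haar distributed on $O(n)$, and let $A=BQ$. Let $\alpha$ be the $\lfloor n/2\rfloor$th largest eigenvalue of $H$. With probability at least $1-Ce^{-cn}$, the following hold for all sets $\J$ with $|\J|\le\eta n$ and all $d$ supported on $\J$, where $z=(Hd)_{\J^c}$.
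\begin{itemize}
\item[\rm(a)] For every $S\subset\J^c$ with $|S|\ge0.9n$,
\[
\max_{j\in S}|z^{(j)}|-2\min_{j\in S}|z^{(j)}|\ge\frac{\|z\|}{8\sqrt n}.
\]
\item[\rm(b)] $\|(H-\alpha I)d\|\le10\|z\|$.
\item[\rm(c)] At most $50n\|A\|^2/\|A\|_F^2$ indices $j$ have $np_j\notin[1/2,2]$.
\end{itemize}
\end{lemma}

\begin{proof}
By enlarging $C$, we may assume that $n$ is large. For (a) and (b) we take union bounds over the sets $\J$ and over nets of at most $401^{|\J|}$ points. There are at most $(401e/\eta)^{\eta n}$ such pairs. Each bad event will have probability at most $Ce^{-c_0n}$, with $c_0$ independent of $\eta\le0.01$, so the union bounds succeed for small $\eta$.

(a) Fix $\J$ and let $k=|\J|\ge1$. The law of $H$ is invariant under conjugation by orthogonal matrices that act only on the coordinates in $\J^c$. After conjugation by an independent Haar matrix of this kind, all the vectors $z$ lie in a uniformly distributed $k$-dimensional subspace of $R^{\J^c}$. It therefore suffices to treat $z=\Gamma v$ with $\|v\|=1$, where $\Gamma$ is an $(n-k)\times k$ standard Gaussian matrix. By (F1) we may assume $\|\Gamma\|\le2\sqrt n$.

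A standard normal variable has modulus at most $0.3$ with probability exceeding $0.23$, and modulus at least $1$ with probability exceeding $0.31$. By Hoeffding's inequality we may assume that, for every $v'$ in a $1/200$-net, $\Gamma v'$ has at least $0.2n$ entries of each kind. If $\|v-v'\|\le1/200$, then $\|\Gamma(v-v')\|\le0.01\sqrt n$, so at most $0.04n$ entries change by more than $0.05$. Thus $\Gamma v$ has at least $0.16n$ entries of modulus at most $0.35$, and at least $0.16n$ of modulus at least $0.95$. The set $S$ meets both groups, and $0.95-2\cdot0.35=1/4\ge\|z\|/(8\sqrt n)$.

(b) Fix an orthonormal eigenbasis $v_i$ of $B^TB$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$. The vectors $Q^Tv_i$ are eigenvectors of $H$. Let $P$ be the orthogonal projector onto the first $\lfloor n/2\rfloor$ of them. Let $P'$ be the projector onto $\lfloor n/2\rfloor$ of them with the largest values of $|\lambda_i-\alpha|$, and let $\beta$ be the smallest of these values.

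For a fixed unit vector $v$, both $v^TPv$ and $v^TP'v$ are $2$-Lipschitz functions of $Q$ with mean $\lfloor n/2\rfloor/n$. By (F3) and (F2) we may assume that all principal submatrices of $P-I/2$ and $P'-I/2$ of order at most $\eta n$ have norm at most $0.01$.

Put $\zeta=(H-\alpha I)d$, so that $\zeta=\zeta_\J+z$, and suppose that $\|z\|<0.1\|\zeta\|$. Then
\[
\beta\|d\|\ge\|(I-P')\zeta\|\ge0.7\|\zeta_\J\|-\|z\|\ge0.5\|\zeta\|.
\]
The matrix $(H-\alpha I)(2P-I)$ has eigenpairs $(|\lambda_i-\alpha|,Q^Tv_i)$. Hence
\[
\zeta^T(2P-I)d\ge\beta\|P'd\|^2\ge0.49\beta\|d\|^2\ge0.24\|\zeta\|\|d\|.
\]
But $\zeta^T(2P-I)d\le0.02\|\zeta_\J\|\|d\|+\|z\|\|d\|\le0.12\|\zeta\|\|d\|$, a contradiction.

(c) Let $\sigma=\|B\|_F/\sqrt n$ and $F(Q)^2=\sum_j(\|BQe_j\|-\sigma)^2$. The function $F$ is $\|B\|$-Lipschitz and is unchanged when a column of $Q$ changes sign. For $v$ uniform on the sphere,
\[
\mathbb E(\|Bv\|-\sigma)^2\le\frac{\operatorname{Var}(\|Bv\|^2)}{\sigma^2}
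\le\frac{2\sum_i\lambda_i^2}{n^2\sigma^2}\le\frac{2\|B\|^2}{n}.
\]
So $\mathbb EF\le\sqrt2\|B\|$, and by (F3) we may assume $F\le2\|B\|$. Each index with $np_j\notin[1/2,2]$ contributes at least $0.08\sigma^2$ to $F^2$, which gives (c).
\end{proof}

\section{Greedy block Gauss-Seidel method}\label{sec3}
With a threshold near the mean, the block carries a small part of the gradient only if almost all scaled entries have nearly the same modulus. We show that such a flat gradient cannot survive three steps.

Let $\hat g_k=g_k/\|g_k\|$. The selection rule can be written as
\begin{equation}\label{rule}
\J_k=\{j:\ |\hat g_k^{(j)}|^2\ge(1+t_k)p_j\},\qquad
t_k=\theta\Big(\max_j|\hat g_k^{(j)}|^2/p_j-1\Big)\ge0 .
\end{equation}
Put $y_k=(g_k)_{\J_k}\neq0$ and $\xi_k=Hd_k-y_k$, so that $g_{k+1}=g_k-y_k-\xi_k$. Define
\[
a_k=\frac{\|y_k\|^2}{\|g_k\|^2},\qquad w_k=\sum_{j\in\J_k}p_j,\qquad
V_k=\sum_j\big(|\hat g_k^{(j)}|^2-p_j\big)_+=\sum_j\big(p_j-|\hat g_k^{(j)}|^2\big)_+ .
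\]
Fix $K=36000$ and $\delta=\min\{10^{-9},\sqrt\eta/2\}$. We call step $k$ \emph{slow} if $g_k\ne0$ and $\|Hd_k\|\le\delta\|g_k\|$. By \eqref{basic},
\begin{equation}\label{fast}
E_{k+1}\le(1-\delta^2/\kappa)E_k\qquad\text{if step $k$ is not slow.}
\end{equation}
The following lemma is stated so that it can be used again in section \ref{sec4}.

\begin{lemma}\label{slow}
Let $A$ have property {\rm(a)} of Lemma \ref{mix}. Let $p_1,\ldots,p_n$ be any positive weights with sum $1$ such that $np_j\in[1/2,2]$ for all but at most $\eta n/2$ indices, and let $0\le\theta\le\frac12\min_jp_j$. Consider an iteration in which $d_k$ is supported on the set \eqref{rule}, $\xi_k^Ty_k=0$, and $\|\xi_k\|\le10\|(\xi_k)_{\J_k^c}\|$ whenever $|\J_k|\le\eta n$. If steps $k$ and $k+1$ are slow, then
\begin{equation}\label{two}
\|\xi_k\|\le4Ka_k\|g_k\|,\qquad w_k\le a_k/100 .
\end{equation}
If step $k+2$ is slow as well, then
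\begin{equation}\label{three}
\|(g_k-y_k)_{\J_{k+1}}\|\le\|y_{k+1}\|/8 .
\end{equation}
\end{lemma}

\begin{proof}
At any step $i$, \eqref{rule} gives $a_i-w_i\le V_i\le a_i-w_i+t_i$. Also $t_i\le\theta V_i/\min_jp_j\le V_i/2$. Hence
\begin{equation}\label{V}
0\le a_i-w_i\le V_i\le2(a_i-w_i).
\end{equation}
Scale so that $\|g_k\|=1$, and put $\omega=\|g_{k+1}\|$, $\gamma=\|\xi_k\|$, and $W=V_k+V_{k+1}$. Slowness and orthogonality give
\[
a_k+\gamma^2\le\delta^2,\qquad a_{k+1}\le\delta^2,\qquad|\omega-1|\le\delta,\qquad W\le4\delta^2 .
\]
Moreover, $|\J_k|\le2nw_k+\eta n/2\le\eta n$.

We first bound $\gamma$ by $W$. Let $S$ consist of the indices $j\notin\J_k$ with $np_j\in[1/2,2]$, $|\xi_k^{(j)}|^2\le50\delta^2/n$, and
\[
\big||\hat g_k^{(j)}|^2-p_j\big|+\big||\hat g_{k+1}^{(j)}|^2-p_j\big|\le100W/n .
\]
The left side sums to $2W$ over all $j$. Each of the last two conditions therefore excludes at most $0.02n$ indices, and $|S|\ge0.9n$. For $j\in S$, division by $\sqrt{p_j}$ yields
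\[
\big||\hat g_k^{(j)}|-\sqrt{p_j}\big|+\big||\hat g_{k+1}^{(j)}|-\sqrt{p_j}\big|\le142W/\sqrt n .
\]
In particular $|g_k^{(j)}|>|\xi_k^{(j)}|$, so $g_{k+1}^{(j)}=g_k^{(j)}-\xi_k^{(j)}$ has the sign of $g_k^{(j)}$. It follows that $|\xi_k^{(j)}|=\big||g_k^{(j)}|-|g_{k+1}^{(j)}|\big|$, and this number is within $150W/\sqrt n$ of $|1-\omega|\sqrt{p_j}$. For $i,j\in S$ we have $\sqrt{p_i}\le2\sqrt{p_j}$, and so
\[
|\xi_k^{(i)}|-2|\xi_k^{(j)}|\le450W/\sqrt n .
\]
Since $(\xi_k)_{\J_k^c}=(Hd_k)_{\J_k^c}$, property (a) gives $\|(\xi_k)_{\J_k^c}\|\le3600W$. Thus
\begin{equation}\label{gamma}
\gamma\le KW .
\end{equation}

Next, $g_{k+1}=-\xi_k$ on $\J_k$, so $V_{k+1}\ge w_k-\gamma^2/\omega^2$. With \eqref{V} and \eqref{gamma}, this gives
\begin{equation}\label{w}
w_k\le V_{k+1}+2\delta KW,\qquad a_k\le V_k+w_k\le2W .
\end{equation}

Finally, all entries of $g_k-y_k$ are below the threshold of step $k$, and $t_k\le W$. Hence
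\begin{equation}\label{below}
\|(g_k-y_k)_{\J_{k+1}}\|\le(1+W)\sqrt{w_{k+1}},
\end{equation}
and so $\omega\sqrt{a_{k+1}}=\|y_{k+1}\|\le(1+W)\sqrt{w_{k+1}}+\gamma$. As $\omega\ge\sqrt{1-a_k}-\gamma\ge1-a_k-\gamma$, we obtain
\[
\sqrt{a_{k+1}}-\sqrt{w_{k+1}}\le a_k+2\gamma+W\le3KW .
\]
Multiplying by $\sqrt{a_{k+1}}+\sqrt{w_{k+1}}\le2\delta$ and using \eqref{V}, we find $V_{k+1}\le12\delta KW\le W/2$. Therefore $W\le2V_k\le4a_k$. Now \eqref{gamma} and \eqref{w} give $\gamma\le4Ka_k$ and $w_k\le56\delta Ka_k\le a_k/100$, which is \eqref{two}.

If step $k+2$ is slow, then \eqref{two} also holds with $k+1$ in place of $k$. The right side of \eqref{below} is then at most $(1+W)\|y_{k+1}\|/(10\omega)\le\|y_{k+1}\|/8$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $B\in R^{m\times n}$ be any matrix of full column rank, and let $A=BQ$ with $Q$ Haar distributed on $O(n)$. With probability at least $1-Ce^{-cn}$, the following holds simultaneously for all $b$, all $x_0$, and all
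\[
0\le\theta\le\frac{\min_j\|A_{(j)}\|^2}{2\|A\|_F^2}.
\]
The iterates of Algorithm \ref{alg1} satisfy
\begin{equation}\label{new}
\|x_{k+3}-x_\star\|_{A^TA}^2\le\left(1-c\,\frac{\sigma_{\min}^2(A)}{\|A\|_2^2}\right)\|x_k-x_\star\|_{A^TA}^2,
\qquad k=0,1,2,\ldots.
\end{equation}
\end{theorem}

\begin{proof}
If $\|A\|_F^2<100\|A\|^2/\eta$, then \eqref{new} follows from \eqref{single}. Otherwise, assume the event of Lemma \ref{mix}. By (c), the weights $p_j$ are admissible in Lemma \ref{slow}. The conditions on $\xi_k$ hold because $\xi_k$ vanishes on $\J_k$. In view of \eqref{fast}, it suffices to show that steps $k$, $k+1$, and $k+2$ cannot all be slow.

Suppose that they are. For $i\in\{k,k+1\}$, \eqref{two} gives
\begin{equation}\label{xi}
\|\xi_i\|\le4K\|y_i\|^2/\|g_i\|\le4K\delta\|y_i\| .
\end{equation}
The vector $y_i-\alpha d_i$ is the part of $(H-\alpha I)d_i$ on $\J_i$. Property (b) therefore yields
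\begin{equation}\label{align}
\|y_i-\alpha d_i\|\le10\|\xi_i\|\le\|y_i\|/8 .
\end{equation}
The sets $\J_k$ and $\J_{k+1}$ are disjoint, since $g_{k+1}$ vanishes on $\J_k$.

We evaluate $d_{k+1}^THd_k$ in two ways. First, $Hd_k=g_k-g_{k+1}$, so \eqref{three} and \eqref{align} give
\[
-\alpha d_{k+1}^THd_k=(\alpha d_{k+1})^T\big(y_{k+1}-(g_k-y_k)_{\J_{k+1}}\big)
\ge\Big(1-\frac18-\frac18-\frac1{64}\Big)\|y_{k+1}\|^2 .
\]
Second, $Hd_{k+1}=y_{k+1}+\xi_{k+1}$ and $d_k^Ty_{k+1}=0$, so \eqref{xi} and \eqref{align} give
\[
|\alpha d_k^THd_{k+1}|\le\frac98\|y_k\|\,\|\xi_{k+1}\|
\le\frac98\,\delta\|g_k\|\,\frac{4K\|y_{k+1}\|^2}{\|g_{k+1}\|}\le5K\delta\|y_{k+1}\|^2 .
\]
Since $H$ is symmetric, $y_{k+1}\ne0$, and $5K\delta<1/2$, the two estimates are incompatible.
\end{proof}

\begin{remark}
Theorem \ref{main} guarantees $E_k\le\epsilon E_0$ after $O(\kappa\log(1/\epsilon))$ iterations. This improves the a priori count from \eqref{old} by a factor of order $\|A\|_F^2/\|A\|^2$.

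A standard Gaussian matrix $A$ has the law of $AQ$, and by (F1) it has $\kappa\le C$ with probability $1-Ce^{-cn}$ if $m\ge2n$. The count is then independent of $m$ and $n$. By contrast, if $x_\star-x_0=\one$, any method that changes one coordinate per step has $E_k\ge(1-k/n)E_0/\kappa$. So the advantage in iteration number over the GRCD method, anticipated in \cite{LZ}, is provably of order $n$ here at small fixed accuracy.
\end{remark}

\begin{remark}
If the squared threshold were a fixed fraction of the mean, strictly below it, every block would carry a fixed part of $\|g_k\|^2$. This is the bulk criterion of D\"orfler \cite{Dor}, and \eqref{new} would be immediate. The thresholds of Algorithm \ref{alg1} are never below the mean, and a block can carry as little as $O(1/n)$ of $\|g_k\|^2$. That $g_{k+1}$ vanishes on the indices just updated is also used in \cite{BW,LZ}, where it produces the denominator in \eqref{old}.
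\end{remark}

We turn to arbitrary matrices and arbitrary $\theta<1$. Let $D=\operatorname{diag}(\|A_{(j)}\|)$ and $G=D^{-1}HD^{-1}$, and put
\[
\nu=\max_{i\ne j}|G_{ij}|,\qquad \chi=\frac{\max_jp_j}{\min_jp_j}.
\]
Let $q\le n$ be the largest integer such that every principal submatrix $G_{\U\U}$ with $|\U|\le q$ has its eigenvalues in $[0.9,1.1]$. This is a restricted isometry order in the sense of \cite{CT}, and $q\ge1$ always.

\begin{theorem}\label{general}
For every $A$ of full column rank, all $b$ and $x_0$, and every $\theta\in[0,1)$, the iterates of Algorithm \ref{alg1} satisfy
\begin{equation}\label{gen}
E_{k+N}\le\Big(1-c\,\frac q\chi\,\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\Big)E_k
\qquad\text{whenever}\qquad
N\ge\frac{C\chi^2(1+\sqrt\theta\,n\nu)\log n}{1-\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Since $x_0$ is arbitrary and $E_k$ is nonincreasing, it suffices to compare $E_N$ with $E_0$ for
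\[
N=k_0+2T\lceil\log_2n\rceil,\qquad k_0=\Big\lceil\frac{2\log n}{1-\theta}\Big\rceil,\qquad
T=\Big\lceil\frac{300\Lambda}{1-\theta}\Big\rceil,
\]
where $\Lambda=\chi^2(1+\sqrt\theta\,n\nu)$. Put $s_k=D^{-1}g_k$, $u_k=Dd_k$, $M_k=\|s_k\|_\infty$, and $\mu_k^2=\sum_jp_j|s_k^{(j)}|^2$. Then
\[
s_{k+1}=s_k-Gu_k,\qquad\tau_k^2=\theta M_k^2+(1-\theta)\mu_k^2,\qquad\J_k=\{j:|s_k^{(j)}|\ge\tau_k\}.
\]
We may assume $E_N>0$ and scale so that $\min_{k\le N}\mu_k=1$. By \eqref{single}, $\rho E_N\le1$ and $\Delta_k\ge M_k^2\ge\tau_k^2\ge1$. As $q\rho\le1$, it is enough to prove that $\Sigma=E_0-E_N\ge10^{-6}q/\chi$. Suppose the contrary.

\emph{Step 1: the blocks are small and the mean is almost constant.}
Minimizing over a subset of $\J_k$ shows that $1.1\Delta_k\ge\min\{|\J_k|,q\}\tau_k^2$. So for $k<N$ we have $|\J_k|<q$, and consequently
\begin{equation}\label{size}
|\J_k|\tau_k^2\le\|(s_k)_{\J_k}\|^2\le1.1\Delta_k,\qquad
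\|u_k\|_1\le\sqrt{|\J_k|\Delta_k/0.9}\le1.2\Delta_k .
\end{equation}
For a set $\U$, let $\Phi_\U(k)=(s_k)_\U^TG_{\U\U}^{-1}(s_k)_\U$, where $(s_k)_\U$ is viewed in $R^\U$. This is the decrease of the error obtainable from $x_k$ by minimizing over the coordinates in $\U$. Hence
\begin{equation}\label{local}
\Phi_\U(i)-\Phi_\U(l)=E_i-E_l\qquad\text{if }\U\supset\J_i\cup\cdots\cup\J_{l-1}.
\end{equation}

Take $\U=\bigcup_{k<N}\J_k$, so that $|\U|\le1.1\Sigma\le q$. At an index $k<N$ minimizing $\tau_k$, \eqref{size} gives
\[
\|(s_k)_\U\|^2\le1.1\Delta_k+\tau_k^2|\U|\le2.2\Sigma .
\]
By \eqref{local}, $\Phi_\U(i)\le4\Sigma$ for all $i\le N$. For $i,l\le N$, the vector $u=D(x_l-x_i)$ is supported on $\U$ and satisfies $Gu=s_i-s_l$. Thus
\[
u^TGu\le\big(\Phi_\U(i)^{1/2}+\Phi_\U(l)^{1/2}\big)^2\le16\Sigma .
\]
Splitting the columns into $\lceil n/q\rceil$ groups shows that $\|G\|\le2.2n/q$. Since $p_j\le\chi/n$, we get $|\mu_i-\mu_l|^2\le(\chi/n)\|Gu\|^2\le36\chi\Sigma/q\le10^{-4}$. Therefore $1\le\mu_k\le1.01$ for all $k\le N$.

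\emph{Step 2: the gap $h_k=M_k-\mu_k$ contracts, up to a multiple of the progress.}
By \eqref{size}, $s_{k+1}$ differs from $(s_k)_{\J_k^c}$ by at most $1.2\nu\Delta_k$ in each entry. Hence
\[
M_{k+1}\le\tau_k+1.2\nu\Delta_k,\qquad \mu_{k+1}\ge\mu_k-1.1\chi\Delta_k/n-1.2\nu\Delta_k ,
\]
where we used $\sqrt{\mu_k^2-x}\ge\mu_k-x$ for $0\le x\le\mu_k^2$. Since $\tau_k\le\mu_k+\sqrt\theta h_k$,
\begin{equation}\label{gap}
h_{k+1}\le\sqrt\theta\,h_k+\beta\Delta_k,\qquad\beta=3\nu+2\chi/n .
\end{equation}

\emph{Step 3: the progress over an interval is controlled by its endpoints.}
By the definition of $\mu_k$,
\[
\sum_jp_j(\mu_k^2-|s_k^{(j)}|^2)_+=\sum_jp_j(|s_k^{(j)}|^2-\mu_k^2)_+
\le1.1\Delta_k\max_jp_j+\tau_k^2-\mu_k^2 .
\]
Dividing by $\min_jp_j\ge1/(\chi n)$, we see that both sums without the weights $p_j$ are at most
\[
Y_k=1.1\chi\Delta_k+\chi n\theta h_k(3+h_k).
\]
Let $i<l<N$, and now take $\U=\J_i\cup\cdots\cup\J_{l-1}$. Then $|\U|\le1.1(E_i-E_l)$, and \eqref{local} gives
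\[
E_i-E_l\le\frac{1.03|\U|+Y_i}{0.9}-\frac{|\U|-Y_l}{1.1}\le0.3(E_i-E_l)+1.2(Y_i+Y_l).
\]
It follows that
\begin{equation}\label{ends}
E_i-E_l\le2(Y_i+Y_l).
\end{equation}

\emph{Step 4: repeated halving.}
For $i\le l<N$ put $F(i,l)=h_i/\beta+\sum_{k=i}^l\Delta_k\ge1$. Consider an interval $[i,l]$ with at least $2T$ indices and with $F=F(i,l)\le n/\chi$. Summing \eqref{gap} and using $1-\sqrt\theta\ge(1-\theta)/2$, we obtain
\[
\sum_{k=i}^l(h_k/\beta+\Delta_k)\le\frac{3F}{1-\theta}.
\]
So there are $i'$ among the first $T$ indices and $l'$ among the last $T$ indices at which $h_k/\beta+\Delta_k\le z:=F/(100\Lambda)$. Note that $\sqrt\theta\,n\beta\le3\Lambda/\chi$ and $\chi z\le n/(100\Lambda)$. By \eqref{ends},
\[
F(i',l')\le2z+4\big(1.1\chi z+\chi n\theta\beta z(3+\beta z)\big)\le(7+36+1)\Lambda z\le F/2 .
\]

Finally, $h_0\le M_0\le\Sigma$, $\theta^{k_0/2}\le1/n$, and $\beta\ge2/n$. Thus \eqref{gap} gives $F(k_0,N-1)\le2\Sigma<n/\chi$. Each halving removes fewer than $2T$ indices, so it can be applied $\lceil\log_2n\rceil$ times starting from $[k_0,N-1]$. The result is an interval with $F<1$, which is impossible.
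\end{proof}

\begin{remark}
Theorem \ref{general} makes no assumption on $A$ beyond that of \cite{LZ}, and it can be used alongside \eqref{old}. For columns of comparable norms, the average rate per iteration in \eqref{gen} is of order $\rho$ times
\[
\frac{(1-\theta)\,q}{(1+\sqrt\theta\,n\nu)\log n}.
\]
It improves the a priori content of \eqref{old} whenever this number is large. For instance, let the entries of $A$ be independent copies of a centered sub-Gaussian variable, and let $m$ be a large multiple of $n$. With high probability $q=n$, $\chi\le2$, and $\nu=O(\sqrt{\log n/n})$; see \cite{Ver}. Up to logarithms, the gain is then $(1-\theta)n/(1+\sqrt{\theta n})$. For given blocks \eqref{old} favors large $\theta$, whereas \eqref{gen} favors small $\theta$.
\end{remark}

\section{Pseudoinverse-free greedy block method}\label{sec4}
For small $\theta$ the blocks may contain a fixed fraction of all columns, and applying $A_{\J_k}^\dag$ is then expensive. Algorithm \ref{alg2} replaces the block solve by the line search of \cite{CH}. It is the method of Tan et al.\ \cite{Tan} with momentum parameter zero, and one step costs one product with $A$ and one with $A^T$.

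\begin{algorithm}
\caption{The pseudoinverse-free method \cite{Tan}}\label{alg2}
\begin{algorithmic}
\STATE{Input: $A$, $b$, $x_0$}
\FOR{$k=0,1,2,\ldots$}
\STATE{$\J_k=\{j:\ |g_k^{(j)}|^2\ge\|g_k\|^2/n\}$ and $y_k=(g_k)_{\J_k}$}
\STATE{$x_{k+1}=x_k+\big(\|y_k\|^2/\|Ay_k\|^2\big)\,y_k$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Although the gradient no longer vanishes on the previous block, little is lost.

\begin{theorem}\label{free}
Let $A$ be as in Theorem \ref{main}, let $n\ge4$, and put $N=2+\lceil\log_2\log_2n\rceil$. With probability at least $1-Ce^{-cn}$, simultaneously for all $b$ and $x_0$, the iterates of Algorithm \ref{alg2} satisfy
\[
E_{k+N}\le\left(1-c\,\frac{\sigma_{\min}^2(A)}{\|A\|_2^2}\right)E_k,\qquad k=0,1,2,\ldots.
\]
\end{theorem}

\begin{proof}
Assume the event of Lemma \ref{mix}. The selection rule is \eqref{rule} with $\theta=0$ and weights $p_j=1/n$. The line search is exact, so \eqref{basic} and \eqref{fast} hold, and $\xi_k^Ty_k=0$. Since $d_k$ is parallel to $y_k$, the vector $\xi_k$ is the component of $(H-\alpha I)d_k$ orthogonal to $y_k$. By property (b), $\|\xi_k\|\le10\|(\xi_k)_{\J_k^c}\|$ whenever $|\J_k|\le\eta n$. Thus Lemma \ref{slow} applies.

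Suppose that steps $k,\ldots,k+N-1$ are all slow, and let $k\le i\le k+N-3$. From $g_{i+1}=g_i-y_i-\xi_i$, \eqref{two}, and \eqref{three},
\[
\|y_{i+1}\|\le\|y_{i+1}\|/8+4Ka_i\|g_i\| .
\]
As $\|g_{i+1}\|\ge(1-\delta)\|g_i\|$, this gives $\sqrt{a_{i+1}}\le5Ka_i$, that is, $25K^2a_{i+1}\le(25K^2a_i)^2$. Starting from $25K^2a_k\le25K^2\delta^2\le1/2$, we reach
\[
25K^2a_{k+N-2}\le2^{-2^{N-2}}\le1/n .
\]
But every block is nonempty, so $a_{k+N-2}\ge1/n$. Hence one of the $N$ steps is not slow, and \eqref{fast} completes the proof.
\end{proof}

\begin{remark}
The factor proved for Algorithm \ref{alg2} in \cite[Remark 3.2]{Tan} is
\[
1-\frac{|\J_k|\,\sigma_{\min}^2(A)}{n\,\sigma_{\max}^2(A_{\J_k})},
\]
and the factor given there for positive momentum is no smaller. For Gaussian matrices with $m\ge2n$ it guarantees $O(mn^2\log(1/\epsilon))$ flops a priori. Theorem \ref{free} lowers this to $O(mn\log\log n\,\log(1/\epsilon))$.
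\end{remark}

\begin{remark}
Theorems \ref{main} and \ref{free} apply to every problem $\min_x\|b-Bx\|$ of full column rank after the substitution $x=Q\tilde x$. For Algorithm \ref{alg2}, the matrix $BQ$ need not be formed, since $Q$ can be generated and applied to a vector in $O(n^2)$ flops \cite{Ste}. Random orthogonal preprocessing was used earlier for methods with random blocks \cite{NT,DY}. Our comparisons concern the threshold methods; we claim no advantage over Krylov methods or the solvers of \cite{DY}.
\end{remark}

\section{Sharpness examples}\label{sec5}
In place of numerical experiments, we give four examples that can be verified by hand. The iteration depends only on the positive definite matrix $H$ and on $g_0$, so we specify these.

\begin{example}[the exceptional matrices exist]\label{ex1}
Let $\ell\ge3$, $\phi=1-\ell^{-3}$, and $h=1+1/\phi\in(2,2.04)$. With $Z$ the cyclic shift of order $\ell$, put
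\[
H_0=(1-\phi)\one\one^T+(\phi+1/\phi)I-Z-Z^T,\qquad z_j=\one+e_j/\phi-e_{j-1},
\]
where indices are taken modulo $\ell$. The circulant matrix $H_0$ has diagonal entries $h$ and eigenvalues in $[\ell^{-2},5]$, and
\[
z_j-H_0e_j=\phi z_{j+1}.
\]
For an integer $t\ge1$ and $n=\ell t$, take
\[
H=hI+(H_0-hI)\otimes\tfrac1t\one\one^T,\qquad g_0=z_1\otimes\one .
\]
The eigenvalues of $H$ are those of $H_0$ and, if $t>1$, the number $h$.

The vector $z_j$ has one entry $h$, one entry $0$, and all other entries $1$, so its mean square exceeds $1$. For every $\theta$, the gradient $z_j\otimes\one$ therefore selects exactly the $j$th group of $t$ indices. The corresponding diagonal block of $H$ is $hI$, so the update is $e_j\otimes\one$ in both algorithms. Consequently $g_k=\phi^kz_{k+1}\otimes\one$, and $E_{k+1}=\phi^2E_k$ by cyclic symmetry. Now $\rho\ge1/(h\ell^3t)$. Also $\nu\le1/(2t)$, so $q\ge t/5$ by Gershgorin's theorem. Hence, for all $k$,
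\[
E_{k+1}\ge(1-5t\rho)E_k\ge(1-25q\rho)E_k .
\]

For $\theta=0$ and $\chi=1$, the gain $q/\log n$ in Theorem \ref{general} is thus optimal up to the logarithm. For $t=1$ all blocks are singletons and $E_{k+1}\ge(1-13/(n\kappa))E_k$. So Theorems \ref{main} and \ref{free} cannot hold for every $Q$, and the rate $\rho$ cannot be improved uniformly over all matrices by more than a factor of $5$.
\end{example}

\begin{example}[the dependence on $\kappa$ in \eqref{new} is optimal]
Let $B=\operatorname{diag}(\kappa^{-1/2},1,\ldots,1)$. Then $H=I-(1-1/\kappa)vv^T$ with $v$ uniform on the sphere. Take $g_0=v$, so that $E_0=\kappa$. For $t>0$ let $S(t)=\{j:|v^{(j)}|\le t/\sqrt n\}$. By the law of large numbers there is $\psi(t)>0$ such that $\|v_{S(t)}\|^2\ge\psi(t)$ with probability tending to $1$ as $n\to\infty$.

We claim that for $k\le3$ and large $\kappa$ there are absolute constants $C_k\ge1$ such that, with probability tending to $1$,
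\[
\|g_k\|\le C_k,\qquad E_k\ge\kappa-C_k,\qquad g_k=\beta_kv\ \text{ on }S_k:=S\big(1/(3C_k)\big),\qquad|\beta_k|\le C_k .
\]
This holds for $k=0$ with $C_0=1$. If it holds for $k$ and $\kappa\ge2C_k$, then $\|g_k\|^2\ge E_k/\kappa\ge1/2$. On $S_k$ we have $p_j\ge1/(2n)$ and $|g_k^{(j)}|^2\le1/(9n)$, so $\J_k$ misses $S_k$. The smallest eigenvalue of $H_{\J_k\J_k}$ is therefore at least $\|v_{S_k}\|^2$, and $\|d_k\|\le C_k/\psi(1/(3C_k))$. The claim for $k+1$, with some $C_{k+1}\ge C_k$, follows from
\[
\|g_{k+1}\|\le\|g_k\|+\|d_k\|,\qquad\Delta_k\le\|d_k\|^2,\qquad\beta_{k+1}=\beta_k+(1-1/\kappa)v^Td_k .
\]
Thus $E_3\ge(1-C_3/\kappa)E_0$ for every $\theta$.
\end{example}

\begin{example}[a fixed $\theta>0$ admits no dimension-free bound]
Let $B=I$, so that $H=I$ for every $Q$. Let $\ell=\lfloor\log n/(2\log(4/\theta))\rfloor$, and take $|g_0^{(j)}|^2=(4/\theta)^j$ for $j\le\ell$ and $g_0^{(j)}=1$ otherwise. In each of the first $\ell$ steps, the squared threshold is at least four times the second largest squared entry, so only the largest entry is removed. Since $E_0\ge n$, we get $E_\ell\ge(1-2/\sqrt n)E_0$. Hence \eqref{new} fails for fixed $\theta>0$ and large $n$, even if $3$ is replaced by another constant.
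\end{example}

\begin{example}[the factor $n\nu$ in \eqref{gen} is needed for fixed $\theta>0$]
Let $H$ be tridiagonal with diagonal entries $1$ and off-diagonal entries $-\nu$, where $0<\nu\le1/20$. Then $q=n$, $\chi=1$, and $q\rho\ge0.9$. Take $g_0=(a,1,\ldots,1)^T$ with $a=1/(1-\nu)$.

Suppose that the first $k$ entries of $g_k$ lie in $\{0,\nu a\}$, entry $k+1$ equals $a$, and the remaining entries equal $1$. If $k<2\theta\nu n$, then
\[
\tau_k^2\ge\theta(1+2\nu)+(1-\theta)(1-k/n)>1,
\]
so $\J_k=\{k+1\}$. As $1+\nu a=a$, the pattern moves one place to the right, and $\Delta_k=a^2$. Since $E_0\ge n/1.1$, we obtain $E_k\ge(1-1.3k/n)E_0$ for $k\le2\theta\nu n$. The contraction in \eqref{gen} therefore requires $N\ge c\,\theta n\nu$ steps.
\end{example}

\end{document}
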